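\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\snr}{\mathrm{SNR}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Binary compressed sensing at the Shannon limit\\ without spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that local descent can recover sparse binary signals from as few noisy measurements as information theory allows. We use a Gaussian matrix with randomly scaled columns and a new non-convex cost functional. For a signal of length $n$ with $k=o(n)$ ones, and over a wide range of signal-to-noise ratios, $(2+\varepsilon)k\log(n/k)/\log(1+\snr)$ measurements suffice for every local minimum to be binary and to have $o(k)$ wrong entries. No matrix and no decoder can lower the constant $2$. If $k=n^{o(1)}$, or if $k\le n^{1-c}$ and $\snr\to\infty$, the signal is the only local minimum. Coordinate descent attains these guarantees in polynomial time from every initial point.
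\end{abstract}

\section{Introduction}\label{sec:intro}
In binary compressed sensing (BCS), a signal $\xtrue\in\{0,1\}^n$ with $k$ ones has to be recovered from $y=A\xtrue+w$, where $A\in\R^{m,n}$ and $w$ is Gaussian noise. The signal carries about $k\log(n/k)$ nats, and a measurement conveys at most $\frac12\log(1+\snr)$ nats. No method can therefore work with substantially fewer than
\begin{equation}\label{shannon}
m^*=\frac{2k\log(n/k)}{\log(1+\snr)}
\end{equation}
measurements. Exhaustive search attains this Shannon limit for sufficiently sparse signals \cite{rxz}. Basis pursuit on $[0,1]^n$ with an i.i.d.\ Gaussian matrix needs about $2k\log(n/k)$ measurements, even in the absence of noise \cite{sto10,kei17}.

To improve on convex methods, Fosson \cite{fos18} proposed to minimize locally, over $[0,1]^n$,
\begin{equation}\label{fosson}
\frac12\|y-Ax\|_2^2+\lambda\sum_{i=1}^n\Big(x_i-\frac12x_i^2\Big).
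\end{equation}
For $w=0$ and small $\lambda$, she showed that $\xtrue$ is the only \emph{binary} local minimum. Other local minima remain, and she dealt with them by random restarts. The design of systems that favor local descent, and the treatment of noise, were left open. This raises a basic question: how many measurements does it cost to remove all the spurious local minima?

Known guarantees of this kind use order $k\log n$ measurements, for concave penalties \cite{lw15} as well as for local search over supports \cite{gz17}. For i.i.d.\ Gaussian matrices and very sparse signals, Gamarnik and Zadik \cite{gz17} also show that least squares does have spurious local minima between the information-theoretic limit and $ck\log n$. Trapping is observed in recent BCS experiments too \cite{hr26}. On the other hand, exponentially decaying column powers are known to help special-purpose decoders. They make sparse superposition codes achieve capacity under successive decoding \cite{jb14} and under message passing \cite{rgv17,bk17}; see also \cite{frg12} for support detection. Those capacity results concern signals with one nonzero entry per section and a fixed SNR. They follow one trajectory from a prescribed start, or a scalar potential that describes it, and do not control the local minima of a cost on $[0,1]^n$.

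Our main result is that, to first order, removing the spurious local minima costs no measurements at all. We keep the quadratic concave term of \eqref{fosson}, replace the squared loss by a negative power, and use a penalty that grows geometrically with the number of ones. With $(1+\varepsilon)m^*$ measurements, all the local minima are then correct. This improves the order $k\log n$ by a factor of at least $\log(1+\snr)$, with the optimal constant. At polynomially large SNR it allows $m<k$, which basis pursuit cannot achieve with any matrix.

The exponential power profile is taken from \cite{jb14}. Concave functions of the squared residual appear in the square-root Lasso \cite{bcw11}. The idea of retreating when a partial solution fits worse than expected comes from sequential decoding \cite{fano63}. What is new is the functional and the analysis of its whole landscape.

Section \ref{sec:ps} defines the matrix and the functional. Section \ref{sec:theo} contains the landscape theorems and the matching lower bound. Section \ref{sec:alg} analyzes the descent algorithm, and Section \ref{sec:concl} discusses what remains open.

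\section{Problem statement}\label{sec:ps}
Let $\xtrue\in\{0,1\}^n$ be any fixed signal, with support $S$ of known size $k$. Let $w\sim\mathcal N(0,\nu^2I_m)$, and let $P$ be the signal power per measurement, so that $\snr=P/\nu^2$. The system is designed for a noise level $\sigma\geq\nu$, $\sigma>0$; the basic choice is $\sigma=\nu$. We choose units such that $P+\sigma^2=1$, and we set
\[
L=\log\frac nk,\qquad C=\log\Big(1+\frac P{\sigma^2}\Big),\qquad\gamma=\frac Ck .
\]
In particular, $\sigma^2=e^{-C}$. The columns of $A$ are
\begin{equation}\label{matrix}
a_i=c_i\xi_i,\qquad c_i=\sqrt{\gamma}\,e^{-U_i/2},\qquad\xi_i\sim\mathcal N(0,I_m),\qquad U_i\sim\mathrm{Unif}[0,C],
\end{equation}
where all the $\xi_i$, the $U_i$ and $w$ are independent. We call $U_i$ the \emph{level} of column $i$. The matrix does not depend on $S$, and $\mathbb E\|A\xtrue\|_2^2=m(1-e^{-C})=mP$.

Our cost functional on $[0,1]^n$ is
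\begin{equation}\label{cost}
\begin{split}
\fun(x)&:=\lambda\prod_{i=1}^n(1+\beta x_i)-Q(x)^{-p},\qquad\beta=e^{p\gamma}-1,\\
Q(x)&:=\frac1m\Big(\|y-Ax\|_2^2+\sum_{i=1}^n\|a_i\|_2^2\,x_i(1-x_i)\Big)+\sigma^2-\nu^2 .
\end{split}
\end{equation}
The parameters $\lambda$ and $p$ depend only on a fixed tolerance $\varepsilon\in(0,1]$:
\begin{equation}\label{par}
\lambda=(1+\varepsilon)^{-1/3},\qquad\omega_1=\Big(\frac{1-\lambda}{14}\Big)^2,\qquad
p=\frac{3+\omega_1^{-1}\log(20/\omega_1)}{1-\lambda^2}.
\end{equation}
The concave term in $Q$ is that of \eqref{fosson}, up to a linear part, and it is scaled so that $Q$ is affine in each coordinate. Almost surely $Q$ is positive at the vertices of the cube, hence on the whole cube.

The reason for this form is the following. If a binary $z$ selects the $s$ strongest columns of $S$, then $Q(z)\approx e^{-\gamma s}$. For a general binary $z$ with support $T$, we measure the deviation from this schedule by the \emph{lag}
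\[
H(z):=\log Q(z)+\gamma|T|,\qquad\text{so that}\qquad\fun(z)=e^{p\gamma|T|}\big(\lambda-e^{-pH(z)}\big).
\]
We will see that a column is worth keeping if it lowers $Q$ by a fraction of about $\gamma\lambda e^{pH}$. On schedule, the next true column passes this test. A group of wrong columns can fit the data jointly better than its members do one by one. Below capacity, however, such a group always produces a lag, and the lag raises the threshold enough to reject it.

\section{Theoretical guarantees}\label{sec:theo}
We prove in turn that the local minima of $\fun$ are binary, that they are close to $\xtrue$, and that under a further condition they equal $\xtrue$. We then show that the number of measurements is optimal. All limits are for $n\to\infty$, and ``w.h.p.'' means with probability tending to one.

\begin{assumption}\label{ass}$~$
\begin{itemize}
\item[({\tt a})] $C$ is bounded away from zero and $C=o(\sqrt k)$;
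\item[({\tt b})] $m\ge(1+\varepsilon)\,2kL/C$;
\item[({\tt c})] $k\log(2+C)/C=o(m)$.
\end{itemize}
\end{assumption}
For $\sigma=\nu$, condition ({\tt b}) reads $m\ge(1+\varepsilon)m^*$. Condition ({\tt c}) follows from ({\tt b}) whenever $\log(2+C)=o(L)$. This covers every $k\to\infty$ with $k=o(n)$ at fixed SNR. It also covers $k=n^\theta$, $0<\theta<1$, at every SNR from constant to polynomial. We will often use the consequences
\begin{equation}\label{cons}
\gamma\to0,\qquad\gamma m\to\infty,\qquad\log n=o(m),\qquad 2L\le\lambda^3\gamma m .
\end{equation}

\begin{theorem}\label{binary}
The functional $\fun$ is concave in each coordinate, and all its local minima over $[0,1]^n$ are binary.
\end{theorem}
\begin{proof}
Both $Q$ and the product in \eqref{cost} are affine in $x_i$. Therefore
\begin{equation}\label{der}
\partial_i\fun=\lambda\beta\prod_{j\ne i}(1+\beta x_j)+pQ^{-p-1}\partial_iQ,\qquad
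\partial_i^2\fun=-p(p+1)Q^{-p-2}(\partial_iQ)^2\le0 .
\end{equation}
At a local minimum with $0<x_i<1$ we would have $\partial_i\fun=0$. This forces $\partial_iQ\neq0$, hence $\partial_i^2\fun<0$, which is impossible.
\end{proof}

For the algorithm it is useful to treat a slightly larger set of points. We say that $z\in\{0,1\}^n$, with support $T$, is \emph{critical} if
\begin{equation}\label{critical}
(1-2z_i)\,\partial_i\fun(z)\ge-\gamma^2e^{p\gamma|T|}\qquad\text{for all }i.
\end{equation}
By Theorem \ref{binary}, every local minimum is critical.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, w.h.p.\ every critical $z$, and in particular every local minimum of $\fun$ over $[0,1]^n$, differs from $\xtrue$ in $o(k/C)$ entries.
\end{theorem}
\begin{proof}
All the $o(\cdot)$ terms below are uniform over the sets and indices involved. For a set $E$ of indices, we write $a_E=\sum_{i\in E}a_i$ and $P_E=\sum_{i\in E}c_i^2$, and $\Xi_E$ is the matrix with columns $\xi_i$, $i\in E$. For a binary $z$ with support $T$, let $M=S\setminus T$ be the missed indices and $W=T\setminus S$ the wrong ones. We set
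\[
\omega=\gamma|W|,\qquad v=w+a_M,\qquad r=y-Az=v-a_W,\qquad\Lambda=\lambda e^{pH},
\]
where $Q=Q(z)$ and $H=H(z)$. The \emph{gain} of column $i$ is
\[
g_i=-\frac{\partial_iQ}{\gamma Q}=\frac{2\langle a_i,r\rangle+(2z_i-1)\|a_i\|_2^2}{m\gamma Q}.
\]
By \eqref{der}, $\partial_i\fun(z)=p\gamma Q^{-p}[(1+O(\gamma))\Lambda-g_i]$. Since $Q^{-p}\Lambda=\lambda e^{p\gamma|T|}$, a critical $z$ satisfies
\begin{equation}\label{gains}
g_i\ge(1-o(1))\Lambda\quad(i\in T),\qquad g_i\le(1+o(1))\Lambda\quad(i\notin T).
\end{equation}

\emph{Step 1: levels and counting.} By ({\tt a}) and the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.
\begin{equation}\label{levels}
\sup_{0\le u\le C}\big|\gamma\,\#\{i\in S:U_i\le u\}-u\big|=o(1).
\end{equation}
From now on we fix distinct levels with this property. Integration by parts gives
\begin{equation}\label{tail}
\sigma^2+\sum_{i\in S:\,U_i>u}c_i^2=(1+o(1))e^{-u},\qquad0\le u\le C.
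\end{equation}
For $M\subseteq S$, define
\[
V_M=\sigma^2+P_M,\qquad u_M=\gamma(k-|M|),\qquad h_M=\log V_M+u_M .
\]
Let $M^*$ consist of the $|M|$ indices of $S$ with the largest levels. Then $V_{M^*}\le V_M\le V_S$, so \eqref{levels} and \eqref{tail} give
\begin{equation}\label{hrange}
-o(1)\le h_M\le u_M+o(1).
\end{equation}

Suppose that $h_M\le j$ for an integer $j\ge1$. The indices of $M\setminus M^*$ have level at most $u_M+o(1)$. By \eqref{levels}, at most $(j+o(1))/\gamma$ of them have level above $u_M-j$. Each of the others has $c_i^2\ge\gamma e^{j-u_M}\ge\gamma V_M$, so there are at most $1/\gamma$ of those. Hence $|M\triangle M^*|\le6j/\gamma$. Since $M^*$ is determined by $|M|$, condition ({\tt c}) gives
\[
\#\{M:h_M\le j\}\le(k+1)\big(e(1+C)\big)^{6j/\gamma}=e^{o(m)j}.
\]
Next, $\gamma n=Ce^L$ and $\omega\log(e/\omega)\le1$. The number of subsets of $\{1,\dots,n\}$ of size $\omega/\gamma$ is thus at most
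\[
\Big(\frac{e\gamma n}{\omega}\Big)^{\omega/\gamma}\le\exp\frac{\omega(L+\log C)+1}{\gamma}\le\exp\Big[\frac m2\big(\lambda^3\omega+o(1)(1+\omega)\big)\Big].
\]
Consequently, if $\delta\to0$ slowly enough, the numbers $\kappa_M=\delta(2+h_M)$ and $\kappa'_E=\lambda^2\gamma|E|+\delta$ satisfy
\begin{equation}\label{kraft}
\sum_{M\subseteq S}e^{-(m-1)\kappa_M/2}=o(1/n),\qquad\sum_{E\subseteq\{1,\dots,n\}}e^{-(m-1)\kappa'_E/2}=o(1/n).
\end{equation}
To the point $z$ we attach
\[
\kappa=\kappa_M+\kappa'_W=\lambda^2\omega+\delta(3+h_M).
\]

\emph{Step 2: Gaussian estimates.} For $t\ge0$, each of the following standard bounds fails with probability at most $2e^{-(m-1)t/2}$.
\begin{itemize}
\item[(i)] A vector $\xi\sim\mathcal N(0,I_m)$ satisfies $|\log(\|\xi\|_2^2/m)|\le t+2\sqrt t$ (Chernoff's bound).
\item[(ii)] An $\mathcal N(0,I_d)$ vector has norm at most $\sqrt d+\sqrt{mt}$. An $\mathcal N(0,1)$ variable is at most $\sqrt{mt}$.
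\item[(iii)] For $d<m$, the singular values of an $m\times d$ standard Gaussian matrix are within $\sqrt d+\sqrt{mt}$ of $\sqrt m$ \cite[Ch.~9]{fou13}.
\item[(iv)] The squared sine of the angle between $\xi$ and a fixed nonzero vector is at least $e^{-t}$. Indeed, it has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$, whose distribution function at $\rho$ is at most $\rho^{(m-1)/2}$.
\end{itemize}
Let $Q_M=\|v\|_2^2/m+\sigma^2-\nu^2$, whose mean is $V_M$. Define also
\[
\eta=\frac{\log(1/\lambda)}{2p},\qquad\tau=e^{-\eta/4},\qquad J=\{i\in M:e^{-U_i}\ge\tau V_M\}.
\]
By \eqref{kraft} and a union bound, w.h.p.\ the following hold for all $E$ and all binary $z$.
\begin{itemize}
\item[(E1)] If $\gamma|E|\le1$, then $\Delta_E:=\Xi_E^T\Xi_E/m-I$ has operator norm at most $3\sqrt{\gamma|E|}+o(1)$. In particular, $\|a_i\|_2^2=(1+o(1))mc_i^2$ for all $i$.
\item[(E2)] $|\log(Q_M/V_M)|\le o(1)(2+h_M)$.
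\item[(E3)] $Q_M\le e^\kappa Q$ and $mP_W\le e^{2\kappa+1}\|a_W\|_2^2$.
\item[(E4)] $\|\Xi_W^Tv\|_2\le(\sqrt{|W|}+\sqrt{m\kappa})\|v\|_2$.
\item[(E5)] For every $s$, the set $B$ of the $s$ indices of $T\cap S$ with the largest levels satisfies $\langle a_B,r\rangle\le\|r\|_2\sqrt{m\kappa P_B}$.
\item[(E6)] If $h_M\le4$, then both $\|a_J\|_2^2$ and $\langle a_J,v\rangle$ equal $mP_J+o(mV_M)$.
\end{itemize}
Here (E1) is (iii) with $t=\kappa'_E$, and (E2) is (i) with $t=\kappa_M$. For (E3)--(E5) we take $t=\kappa$. The columns in $W$ are independent of $v$, so (iv) gives $\|v-a_W\|_2^2\ge e^{-\kappa}\|v\|_2^2$, which implies the first part of (E3). The second part follows from (i), and (E4) from (ii). The columns in $T\cap S$ do not occur in $r$, so (ii) also gives (E5). Finally, (E6) follows by applying (i) with $t=\kappa_M=o(1)$ to $v$, $a_J$ and $v-a_J$, and by polarization.

The rest of the proof is deterministic. We have
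\[
H=\log(Q/Q_M)+\log(Q_M/V_M)+h_M+\omega .
\]
Hence (E2), (E3) and \eqref{hrange} give, for \emph{every} binary $z$,
\begin{equation}\label{lag}
H\ge(1-\lambda^2)\,\omega+\tfrac12h_M-o(1).
\end{equation}
This inequality says that wrong columns always produce a lag. In particular,
\begin{equation}\label{lag2}
H\ge-o(1),\qquad\Lambda\ge\lambda-o(1),\qquad(1-\lambda^2)\kappa\le H+o(1).
\end{equation}
From here on, $z$ is critical. With
\[
\mu_i=\frac{c_i}{\sqrt{\gamma Q}},\qquad\zeta_i=\frac{\langle\xi_i,r\rangle}{m\sqrt{\gamma Q}},
\]
the gains take the form
\begin{equation}\label{gform}
g_i=2\mu_i\zeta_i+(2z_i-1)(1+o(1))\mu_i^2 .
\end{equation}

\emph{Step 3: $\omega<\omega_1$.} By (E3), both $\|v\|_2^2$ and $\|r\|_2^2$ are at most $me^\kappa Q$. Thus $\|a_W\|_2^2\le4me^\kappa Q$, and (E1) and (E3) give
\[
\sum_{i\in W}\|a_i\|_2^2\le(4e+o(1))\,me^{3\kappa}Q .
\]
Moreover, $2\langle a_W,r\rangle=2\langle v,r\rangle-2\|r\|_2^2\le\frac12\|v\|_2^2$. Summing \eqref{gains} over $W$, we obtain $\omega\Lambda\le12e^{3\kappa}$ for large $n$. By \eqref{lag2},
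\[
\lambda\,\omega\,\exp\Big[\Big(p-\frac3{1-\lambda^2}\Big)H\Big]\le13 .
\]
If $\omega\ge\omega_1$, then $H\ge(1-\lambda^2)\omega_1-o(1)$ by \eqref{lag}. By \eqref{par}, the left side is then at least $20\lambda-o(1)>15$. Hence $\omega<\omega_1$.

\emph{Step 4: $h_M<4$.} Let $\iota>0$ be a constant such that $\lceil\iota/\gamma\rceil\le|T\cap S|$, and take $B$ in (E5) of size $\lceil\iota/\gamma\rceil$. By \eqref{levels}, the levels in $B$ are at least $u_M-\iota-o(1)$. For $i\in B$ this gives
\[
\mu_i^2=e^{-U_i}/Q\le\bar\mu^2:=e^{\iota+\omega-H+o(1)} .
\]
We average \eqref{gains} over $B$ and use (E5), together with $\|r\|_2^2\le mQ$ and $P_B\le|B|\gamma Q\bar\mu^2$. The result is
\begin{equation}\label{star}
(1-o(1))\Lambda\le\bar\mu^2+2\bar\mu\sqrt{\kappa/\iota}.
\end{equation}
Suppose that $h_M\ge4$. By \eqref{hrange} we may take $\iota=1$. By \eqref{lag} and Step 3, we have $H\ge2-o(1)$, $\bar\mu\le1$ and $\kappa\le H$. Then \eqref{star} gives $(1-o(1))\lambda e^{pH}\le1+2\sqrt H$, which is false because $p\ge3$. Hence $h_M<4$, and $\kappa=\lambda^2\omega+o(1)$.

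\emph{Step 5: the wrong columns are negligible.} For $i\in W$, let $t_i=\zeta_i+\mu_i$. By \eqref{gains}, \eqref{gform} and \eqref{lag2},
\begin{equation}\label{cavity}
t_i\ge(1-o(1))\frac{\Lambda+\mu_i^2}{2\mu_i}\ge(1-o(1))\max\Big\{\sqrt\lambda,\frac{\mu_i}2\Big\}.
\end{equation}
Since $v=r+a_W$, we have $\Xi_W^Tv/(m\sqrt{\gamma Q})=t_W+\Delta_W\mu_W$. By (E1) and \eqref{cavity}, the norm of this vector is at least $(1-6\sqrt{\omega_1}-o(1))\|t_W\|_2$. On the other hand, $|W|=o(m)$, so (E3) and (E4) give
\[
\gamma\|t_W+\Delta_W\mu_W\|_2^2\le e^\kappa\big(\sqrt{|W|/m}+\sqrt\kappa\big)^2\le e^{\omega_1}\lambda^2\omega+o(1).
\]
Let $\alpha=(1-6\sqrt{\omega_1})^2e^{-\omega_1}$, and note that $\alpha\ge1-13\sqrt{\omega_1}>\lambda$. We have shown that
\[
(\lambda-o(1))\,\omega\le\gamma\|t_W\|_2^2\le(\lambda^2/\alpha)\,\omega+o(1).
\]
As $\lambda^2/\alpha<\lambda$, this forces $\omega=o(1)$ and $\gamma\|t_W\|_2^2=o(1)$. By \eqref{cavity}, $P_W=\gamma Q\|\mu_W\|_2^2=o(Q)$. Using (E1), (E2) and $|\sqrt Q-\sqrt{Q_M}|\le\|a_W\|_2/\sqrt m$, we conclude that
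\begin{equation}\label{clean}
\kappa=o(1),\qquad Q=(1+o(1))V_M,\qquad\|a_W\|_2^2=o(mV_M),\qquad H=h_M+o(1).
\end{equation}

\emph{Step 6: the missed columns are negligible.} We first claim that $\Lambda\le\tau^2+o(1)$. If $H\le\eta$, then $\Lambda\le\lambda e^{p\eta}=e^{-p\eta}\le\tau^2$. If $H>\eta$, then $u_M\ge\eta-o(1)$ by \eqref{hrange} and \eqref{clean}. In that case \eqref{star} applies with $\iota=\eta/2$, and it gives $\Lambda\le e^{-\eta/2}+o(1)$. This proves the claim.

By (E1), (E6) and \eqref{clean},
\[
m\gamma Q\sum_{i\in J}g_i=2\langle a_J,v\rangle-2\langle a_J,a_W\rangle-\sum_{i\in J}\|a_i\|_2^2=mP_J+o(mV_M).
\]
The definition of $J$ gives $\gamma|J|V_M\le P_J/\tau$. Summing \eqref{gains} over $J$, we get $P_J\le(\tau+o(1))P_J+o(V_M)$, that is, $P_J=o(V_M)$.

All the indices of $M\setminus J$ have level above $u=-\log(\tau V_M)>0$. If $u\le C$, then \eqref{tail} gives $V_M-P_J\le(\tau+o(1))V_M$, a contradiction. Thus $u>C$, so that $M=J$ and $P_M=o(\sigma^2+P_M)$. It follows that $V_M=(1+o(1))\sigma^2$. Since every $c_i^2$ is at least $\gamma\sigma^2$, we obtain $\gamma|M|=o(1)$. Together with $\omega=o(1)$, this proves that $|M|+|W|=o(k/C)$.
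\end{proof}

The next theorem removes the remaining errors.

\begin{theorem}\label{exact}
Let Assumption \ref{ass} hold, and let $\nu^2\log k=o(\sigma^2\gamma m)$. Then w.h.p.\ $\xtrue$ is the only critical point. In particular, it is the only local minimum of $\fun$ over $[0,1]^n$.
\end{theorem}
\begin{proof}
Let $z$ be critical, and let $E=M\cup W$. The previous proof gives $\gamma|E|=o(1)$ and $Q=(1+o(1))\sigma^2$. Hence $H=o(1)$, $\Lambda=\lambda+o(1)$, $\|\Delta_E\|=o(1)$, and $\mu_i\ge1-o(1)$ for all $i$.

Let $\psi_i=\langle\xi_i,w\rangle/(m\sqrt{\gamma Q})$. W.h.p., $|\langle\xi_i,w\rangle|$ is at most $\|w\|_2\sqrt{2\log n}$ for all $i$, and at most $\|w\|_2\sqrt{2\log k}$ for all $i\in S$. Also, $\|w\|_2^2=(1+o(1))m\nu^2$ w.h.p. Since $\log n=L+\log k$, the hypothesis and \eqref{cons} give
\[
\psi_i^2\le\lambda^3+o(1)\quad\text{for all }i,\qquad\psi_i=o(1)\quad\text{for }i\in S.
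\]
Let $d_i=(\xtrue_i-z_i)\mu_i$ for $i\in E$. From $r=w+A(\xtrue-z)$ we get $\Delta_Ed=\zeta_E-d-\psi_E$. For $i\in W$, \eqref{cavity} gives $|\psi_i|\le(\lambda+o(1))t_i$, and therefore
\[
(\Delta_Ed)_i=t_i-\psi_i\ge\Big(\frac{1-\lambda}2-o(1)\Big)\mu_i .
\]
For $i\in M$, \eqref{gains} and \eqref{gform} give $\zeta_i\le(1+o(1))\frac{\lambda+\mu_i^2}{2\mu_i}\le(\frac{1+\lambda}2+o(1))\mu_i$, and therefore
\[
-(\Delta_Ed)_i=\mu_i-\zeta_i+\psi_i\ge\Big(\frac{1-\lambda}2-o(1)\Big)\mu_i .
\]
If $E\ne\emptyset$, these inequalities imply $\|\Delta_E\|\ge\frac{1-\lambda}2-o(1)$, a contradiction. Hence $z=\xtrue$. Finally, $\fun$ has a global minimum on the cube. That point is critical, so it equals $\xtrue$.
\end{proof}

Since $\gamma m\ge2L$, Theorem \ref{exact} gives exact recovery at the Shannon limit in two regimes.
\begin{itemize}
\item If $k=n^{o(1)}$, its hypothesis holds with $\sigma=\nu$.
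\item If $k\le n^{1-c}$ for a constant $c>0$ and $\snr\to\infty$, it holds with $\sigma^2=\nu^2\log\snr$. This choice changes $C$ only by a factor $1-o(1)$.
\end{itemize}
For example, let $k=n^\theta$ and $\snr=n^b$, with $0<\theta<1$ and $b>0$. Then $\xtrue$ is the only local minimum with $m=\lceil(2+\varepsilon)(1-\theta)k/b\rceil$ measurements. For large $b$, this is far below the condition $m\ge k$ assumed in \cite{fos18}.

We now record two lower bounds that hold for all matrices. Both follow from classical arguments \cite{ct06,cov65}.

\begin{theorem}\label{converse}
Let $\xtrue$ be uniformly distributed over the binary vectors with $k$ ones, where $k\to\infty$, and let $A$ be any matrix independent of $\xtrue$ and $w$.
\begin{itemize}
\item[({\tt a})] Let $k=o(n)$ and $\mathbb E\|A\xtrue\|_2^2\le mP$. If some decoder makes $o(k)$ errors w.h.p., then $m\ge(1-o(1))m^*$.
\item[({\tt b})] Let $k\le n/2$ and $m\le(1-c)k$ for a constant $c>0$. For any weights $q\in\R^n$, possibly depending on $A$, w.h.p.\ $\xtrue$ is not the unique minimizer of $\langle q,x\rangle$ over $\{x\in[0,1]^n:Ax=A\xtrue\}$.
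\end{itemize}
\end{theorem}
\begin{proof}
({\tt a}) There are at least $e^{kL}$ signals, and a Hamming ball of radius $o(k)$ contains $e^{o(kL)}$ points. Fano's inequality gives $I(\xtrue;y\mid A)\ge(1-o(1))kL$. The capacity bound for the Gaussian channel gives $I(\xtrue;y\mid A)\le\frac m2\log(1+\snr)$.

({\tt b}) Suppose that $\xtrue$ is the unique minimizer. Strict complementarity in linear programming provides $u\in\R^m$ such that $\langle a_i,u\rangle-q_i$ is positive on $S$ and negative elsewhere. Different recoverable signals thus correspond to different cells of an arrangement of at most $n$ hyperplanes in $\R^m$. The number of cells is at most $\sum_{j\le m}\binom nj=o\big(\binom nk\big)$.
\end{proof}

It is natural to ask how much survives with the squared loss of \eqref{fosson}. At the price of a constant factor in $m$, and of a bound on the mass in each unit range of levels, a quadratic functional suffices. The guarantee is then uniform over signals and noise vectors. Let
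\[
\mathcal D=\Big\{x\in[0,1]^n:\sum_{i:\,j\le U_i<j+1}x_i\le\frac2\gamma\ \text{ for }j=0,1,\dots\Big\},
\]
\[
\mathcal G(x)=\frac{\|y-Ax\|_2^2}{2m}+\nu\sqrt\gamma\sum_{i=1}^nc_ix_i(1-x_i).
\]
By \eqref{levels}, a fixed signal with $k$ ones lies in $\mathcal D$ w.h.p. If the matrix is designed with $k=n$, then w.h.p.\ $\mathcal D$ is the whole cube.

\begin{theorem}\label{quadratic}
There is an absolute constant $K$ with the following property. Let Assumption \ref{ass}.({\tt a}) hold, and let $m\ge Kk\,(L+\log(2+C))/C$. Then w.h.p., for all binary $\xtrue\in\mathcal D$, all $\nu>0$ and all $w$ with $\|w\|_2\le\nu\sqrt m$, every stationary point $x$ of $\mathcal G$ over $\mathcal D$ satisfies
\[
\|x-\xtrue\|_1\le K\,\frac\nu\sigma\,\frac kC .
\]
If $w=0$ and this bound is less than $\frac12$, then $x=\xtrue$.
\end{theorem}
\begin{proof}
Let $f=x-\xtrue$, $d_i=c_i|f_i|$ and $R=\|Af\|_2/\sqrt m$. We may assume that $f\ne0$. Stationarity gives $\langle\nabla\mathcal G(x),f\rangle\le0$, hence
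\begin{equation}\label{stat}
R^2-\frac{\|w\|_2}{\sqrt m}R+\nu\sqrt\gamma\sum_id_i(1-2|f_i|)\le0 .
\end{equation}
Let $B=\{i:|f_i|>\frac14\}$. Each unit range of levels contains at most $16/\gamma$ indices of $B$. For $\theta>0$, a geometric sum shows that the indices of $B$ with $c_i\le\theta$ contribute at most $64\theta/\gamma$ to $\|d_B\|_1$. The others have $d_i>\theta/4$, so they contribute at most $4\|d\|_2^2/\theta$. Taking $\theta=\sqrt\gamma\|d\|_2/4$, we get $\|d_B\|_1\le32\|d\|_2/\sqrt\gamma$.

Let $s=\lceil10^6/\gamma\rceil$. If $K$ is large, bound (iii) and a union bound show that w.h.p.\ all the matrices $\Xi_E/\sqrt m$ with $|E|\le s$ have their singular values in $[\frac12,\frac32]$. Split $(c_if_i)_i$ into blocks of $s$ entries, in order of decreasing magnitude. The Euclidean norms of the blocks after the first sum to at most $\|d\|_1/\sqrt s$. Hence $\|d\|_2\le2R+4\|d\|_1/\sqrt s$, and
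\[
\sum_id_i(1-2|f_i|)\ge\frac12\|d\|_1-\frac32\|d_B\|_1\ge\frac14\|d\|_1-\frac{96R}{\sqrt\gamma}.
\]
Now \eqref{stat} gives $\nu\sqrt\gamma\|d\|_1\le4(97\nu R-R^2)\le97^2\nu^2$. The first claim follows because $c_i\ge\sigma\sqrt\gamma$. If $w=0$ and $0<\|f\|_1<\frac12$, the left side of \eqref{stat} is positive, which proves the second claim.
\end{proof}

\section{Algorithm}\label{sec:alg}
The reweighting procedure of \cite{fos18} can be applied to $\mathcal G$, with weights $c_i(1-2x_i)$. For $\fun$, coordinatewise concavity suggests the simpler scheme in Algorithm \ref{cd}. We write $z^{(i)}$ for the binary vector $z$ with entry $i$ flipped.

\begin{algorithm}[ht]
\caption{Coordinate descent}\label{cd}
\begin{algorithmic}[1]
\STATE Initialize: any $z\in[0,1]^n$
\STATE For $i=1,\dots,n$, replace $z_i$ by the value in $\{0,1\}$ that gives the smaller $\fun$
\WHILE{some $i$ satisfies $\fun(z^{(i)})<\fun(z)-\gamma^2e^{p\gamma\|z\|_1}$}
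\STATE Replace $z$ by $z^{(i)}$, for any such $i$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

By Theorem \ref{binary}, no step increases $\fun$. The values at all the neighbors of $z$ are obtained from $A^T(y-Az)$, so one iteration costs $O(mn)$ real operations.

\begin{theorem}\label{time}
Under Assumption \ref{ass}, the following holds w.h.p., simultaneously for all initial points and all choices of flips. Algorithm \ref{cd} stops after $O(pnk/C)$ flips, and its output has $o(k/C)$ errors. Under the hypothesis of Theorem \ref{exact}, the output is $\xtrue$.
\end{theorem}
\begin{proof}
By concavity, $\fun(z^{(i)})-\fun(z)\le(1-2z_i)\partial_i\fun(z)$. The algorithm can therefore stop only at a critical point, to which Theorems \ref{main} and \ref{exact} apply.

By \eqref{lag2}, every binary $z$ satisfies $|\fun(z)|\le2e^{p\gamma\|z\|_1}$. Each flip thus lowers $\fun$ by at least $\gamma^2(1+|\fun|)/3$. Consequently, it lowers $\mathrm{sign}(\fun)\log(1+|\fun|)$ by at least $\gamma^2/4$. This quantity stays in an interval of length $2(p\gamma n+\log3)$, and $\gamma n\ge C$ is bounded away from zero. The number of flips is therefore $O(pn/\gamma)$.
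\end{proof}

\section{Conclusion}\label{sec:concl}
We have shown that a sensing matrix and a non-convex functional can be designed so that local descent solves sparse BCS at every rate below capacity. Neither restarts nor a special initialization are needed.

The result is asymptotic, and we report no simulations. The exponent $p$ in \eqref{par} is of order $\varepsilon^{-3}\log(2/\varepsilon)$, with a large constant that we have not optimized. The proof relies on the unequal column powers and makes no claim about i.i.d.\ Gaussian matrices. Two cases remain open. For $k=n^\theta$ at bounded SNR, we obtain a vanishing fraction of errors at the Shannon limit, but not exact recovery. For $k$ proportional to $n$, our theorems allow $m=o(n)$ as the SNR grows, but they miss the limit by a factor of order $\log\log\snr$.

\begin{thebibliography}{99}
\bibitem{rxz} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' arXiv:1903.05046, 2019.

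\bibitem{sto10} M.~Stojnic, ``Recovery thresholds for $\ell_1$ optimization in binary compressed sensing,'' in \emph{IEEE Int. Symp. Inf. Theory (ISIT)}, 2010, pp.~1593--1597.

\bibitem{kei17} S.~Keiper, G.~Kutyniok, D.~G. Lee, and G.~E. Pfander, ``Compressed sensing for finite-valued signals,'' \emph{Linear Algebra Appl.}, vol.~532, pp.~570--613, 2017.

\bibitem{fos18} S.~M. Fosson, ``Non-convex approach to binary compressed sensing,'' arXiv:1810.09872, 2018.

\bibitem{lw15} P.-L. Loh and M.~J. Wainwright, ``Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol.~16, pp.~559--616, 2015.

\bibitem{gz17} D.~Gamarnik and I.~Zadik, ``Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm,'' arXiv:1711.04952, 2017.

\bibitem{hr26} W.~Hahn and N.~Romero, ``Computational phase transitions in binary compressed sensing: Quantum annealing inside the relaxation gap,'' arXiv:2606.00806, 2026.

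\bibitem{jb14} A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have exponentially small error probability for $R<C$,'' arXiv:1207.2406, 2012.

\bibitem{rgv17} C.~Rush, A.~Greig, and R.~Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' arXiv:1501.05892, 2015.

\bibitem{bk17} J.~Barbier and F.~Krzakala, ``Approximate message-passing decoder and capacity-achieving sparse superposition codes,'' arXiv:1503.08040, 2015.

\bibitem{frg12} A.~K. Fletcher, S.~Rangan, and V.~K. Goyal, ``Ranked sparse signal support detection,'' \emph{IEEE Trans. Signal Process.}, vol.~60, no.~11, 2012.

\bibitem{bcw11} A.~Belloni, V.~Chernozhukov, and L.~Wang, ``Square-root lasso: Pivotal recovery of sparse signals via conic programming,'' \emph{Biometrika}, vol.~98, no.~4, pp.~791--806, 2011.

\bibitem{fano63} R.~M. Fano, ``A heuristic discussion of probabilistic decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, no.~2, pp.~64--74, 1963.

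\bibitem{fou13} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. New York: Springer, 2013.

\bibitem{ct06} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Hoboken: Wiley, 2006.

\bibitem{cov65} T.~M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol.~14, no.~3, pp.~326--334, 1965.
\end{thebibliography}
\end{document}
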